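# Reweighted Interacting Langevin Diffusions on Quadratics: a Sharp log N Speed Limit under Covariance Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reweighted Interacting Langevin Diffusion (RILD) of Lyu, Chen, Lyu and Hao adds reweighting and resampling to Langevin dynamics. Its acceleration was analysed for infinitely many particles and a frozen preconditioner. We study $N$ particles preconditioned by their own covariance, in continuous time, with RILD's threshold resampling rule. The objective is any positive-definite quadratic on $\mathbb R^d$, and the fitness decreases in the objective with slope bounded away from zero and infinity. We prove that, at noise level $\sigma$, the best objective value improves by time $T$ by at most $O(\sigma^2(1+\sigma^2T)\log N)$ in expectation, plus a multiple of the initial spread. The constant depends only on $d$, the threshold and the slope bounds.

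In normalized units, a standard Gaussian ensemble of $N\le e^{cR^2}$ particles at distance $R$ from the minimizer therefore needs time $\Omega(R^2/\log N)$ to halve that distance. Without reweighting, $4d+6$ particles do so in time bounded in $R$. So does the reweighted mean-field equation with linear fitness. For linear fitness and $d=1$, we prove the matching bound $O(R^2/\log N)$ once $N$ also exceeds a fixed power of $R$.

## 1 Introduction

A function $V:\mathbb R^d\to\mathbb R$ can be minimized by sampling. The Langevin dynamics
$$dx_t=-\nabla V(x_t)\,dt+\sigma\,dB_t$$
has an invariant density proportional to $e^{-2V/\sigma^2}$, which concentrates near the minimizers for small $\sigma$. The Ensemble Kalman Sampler (EKS) of Garbuno-Inigo et al. (2020a) runs many copies and preconditions them by their covariance. This makes the method affine invariant. Its finite-ensemble versions have a growing convergence theory (Garbuno-Inigo et al., 2020b; Tan & Chen, 2026).

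Lyu et al. (2023) proposed to accelerate such methods by weighting particles with a fitness $W=m(V)$, where $m$ is decreasing, and resampling when the weights become uneven. They showed that a weak fitness enlarges the spectral gap of the mean-field equation, for a fixed preconditioner, small noise and suitable potentials. They left the finite-particle analysis open. We ask how much of the acceleration can carry over to finitely many particles when the preconditioner is the ensemble covariance.

Existing results do not answer this. The classical time-uniform estimates for Feynman–Kac particle systems use a prescribed mutation kernel and mixing assumptions (Del Moral, 2004). Lower bounds for importance sampling and sequential Monte Carlo show that weights can represent a target poorly (Chatterjee & Diaconis, 2018; Golowich et al., 2026). On a quadratic, however, the gradient drift solves the problem without any weights. A lower bound has to show that the weights disable this drift.

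The closest work is in population genetics. For a population with a fixed diffusivity $D$ in fitness, non-rigorous travelling-wave theory predicts a speed of order $D^{2/3}(\log N)^{1/3}$ (Tsimring et al., 1996; Cohen et al., 2005). Rigorous results for related models with a fixed mutation mechanism include Yu et al. (2010), Kelly (2013), Schweinsberg (2017) and Roberts & Schweinsberg (2021). In RILD, the diffusivity and the speed are both proportional to the ensemble variance. Substituting this into the prediction suggests a speed of order $\log N$, however steep the objective is. We prove this law. The main difficulty is that the diffusivity is a random matrix, determined by the ensemble, with no a priori bounds.

Gaussian estimation-of-distribution algorithms are also known to stall on slopes (Grahl et al., 2005). That effect is already present with an infinite population, whereas ours is caused by finite $N$.

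Our contributions are these:

- We prove an $O(\log N)$ speed limit on every positive-definite quadratic, for every initial ensemble and every fitness with two-sided slope bounds (Theorem 4.2).
- We show that the limit is attained for linear fitness in dimension one, for populations from polynomial to exponential size (Theorem 4.4).
- We deduce an exponential slowdown. From distance $R$, unweighted EKS reaches a bounded neighbourhood of the minimizer in time $O(\log R)$. With polynomially many particles, RILD needs time $\Omega(R^2/\log R)$ (Corollary 4.3 and Proposition 4.5).

## 2 Preliminary

### 2.1 Interacting Langevin Diffusion

For particles $X^1,\dots,X^N\in\mathbb R^d$ with positive weights $w^i$ summing to one, put
$$\mu=\sum_i w^i\delta_{X^i},\qquad \bar x=\sum_i w^iX^i,\qquad C=\sum_i w^i(X^i-\bar x)(X^i-\bar x)^T .$$
Let $\Sigma$ be the $d\times N$ matrix with columns $\sqrt{w^i}(X^i-\bar x)$, so that $\Sigma\Sigma^T=C$. The particles move by
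$$dX^i_t=-C_t\nabla V(X^i_t)\,dt+\sigma\Sigma_t\,dB^i_t, \tag{1}$$
where the $B^i$ are independent Brownian motions in $\mathbb R^N$. EKS is the case $w^i\equiv1/N$.

### 2.2 Quadratic potentials

Throughout, $\sigma>0$ and
$$V(x)=\tfrac12(x-x^*)^T\mathsf A(x-x^*),\qquad \mathsf A\succ0 .$$
Replace $x$ by $\sqrt2\,\sigma^{-1}\mathsf A^{1/2}(x-x^*)$ and $t$ by $\sigma^2t/2$. Multiply the objective and the fitness by $2/\sigma^2$. This gives the *normalized units*
$$V(x)=|x|^2/2,\qquad \sigma^2=2 .$$
The slopes of $W$ as a function of $V$ are unchanged.

## 3 Reweighted Interacting Langevin Diffusion

### 3.1 Mean-field process analysis

In normalized units, the mean-field RILD equation is
$$\partial_tp=\operatorname{div}\big(\operatorname{Cov}(p)(xp+\nabla p)\big)+\Big(W-\int Wp\Big)p .$$
For $W=-\varepsilon V$ and $p_0=\mathcal N(x_0,I)$, substitution gives the solution $p_t=\mathcal N(\bar x_t,\gamma_tI)$, where
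$$\dot{\bar x}=-(1+\varepsilon)\gamma\bar x,\qquad \dot\gamma=2\gamma-(2+\varepsilon)\gamma^2 .$$
Since $2/(2+\varepsilon)\le\gamma_t\le1$,
$$|\bar x_t|\le|x_0|\exp\Big(-\frac{2+2\varepsilon}{2+\varepsilon}\,t\Big). \tag{2}$$
For $\varepsilon=0$ the rate is exactly one. Thus reweighting does accelerate the mean-field equation.

### 3.2 The finite-particle process

We use the continuous-time form of Algorithm 1 of Lyu et al. (2023), with covariance preconditioning. Fix $N\ge2$ and a threshold $K\in(1,\infty)$, and start with equal weights.

1. Move the particles by (1), and the weights by $\dot w^i=(W(X^i)-\mu(W))\,w^i$.
2. When $\max_iw^i/\min_iw^i$ reaches $K$, replace the particles by $N$ independent draws from $\mu$. Reset the weights to $1/N$ and continue.

Paths are right-continuous. The coefficients are locally Lipschitz, and non-explosion is part of Theorem 4.2.

## 4 Theoretical properties

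The proofs are in Appendix A.

### 4.1 The speed limit

**Assumption 4.1.** $W=m(V)$, and there are $0<\varepsilon_1\le\varepsilon_2$ such that
$$\varepsilon_1(v'-v)\le m(v)-m(v')\le\varepsilon_2(v'-v)\qquad(0\le v\le v').$$

Measure the initial spread by
$$D_0=\max_{i,j}\big(V(X_0^i)-V(X_0^j)\big)+\max_{i,j}\,(X_0^i-X_0^j)^T\mathsf A(X_0^i-X_0^j).$$

**Theorem 4.2.** *Under Assumption 4.1, the process of Section 3.2 does not explode. There is $\Lambda=\Lambda(d,K,\varepsilon_1,\varepsilon_2)$ such that, for every $N\ge2$, every deterministic initial ensemble and every $T\ge0$,*
$$\mathbb E\Big[\min_iV(X_0^i)-\inf_{t\le T}\min_iV(X^i_t)\Big]\le\Lambda\Big(D_0+\sigma^2(1+\sigma^2T)\log N\Big).$$

The coefficient of $T$ depends neither on the Hessian nor on the distance to the minimizer. The bound covers every point that any particle visits.

The remaining statements use the following *standard start*. The units are normalized, and the $X_0^i$ are independent with law $\mathcal N(x_0,I)$, where $|x_0|=R\ge2$. Let
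$$T_R=\inf\{t:\min_i|X_t^i|\le R/2\}.$$

**Corollary 4.3.** *Under Assumption 4.1, there is $\Lambda=\Lambda(d,K,\varepsilon_1,\varepsilon_2)$ such that, from the standard start,*
$$\mathbb P(T_R\le T)\le\Lambda\Big(\frac{T\log N}{R^2}+\frac{\sqrt{\log N}}R\Big).$$
*In particular, halving the distance by time $T\ge1$ with probability $1/2$ requires $N\ge\exp(cR^2/T)$, where $c>0$ depends on the same parameters.*

To reproduce the mean-field behaviour (2), one therefore needs $e^{\Omega(R^2)}$ particles. Up to the constant in the exponent, this is the population at which the initial sample already contains a point of the target ball.

### 4.2 Sharpness

**Theorem 4.4.** *Let $d=1$ and $W=-\varepsilon V$ with $\varepsilon>0$. There are $A,\Lambda$, depending only on $\varepsilon$ and $K$, such that from the standard start, for $R^A\le N\le e^{R^2/64}$,*
$$\mathbb P\Big(T_R\le\frac{\Lambda R^2}{\log N}\Big)\ge1-\frac\Lambda R .$$

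In this setting, the median of $T_R$ is therefore of exact order $R^2/\log N$ throughout $R^A\le N\le e^{cR^2}$, for small enough $c$. In particular, the slowdown is not explained by the ensemble collapsing to a point.

An ensemble on a line through the minimizer follows the one-dimensional dynamics. Hence the factor $\log N$ multiplying $T$ in Theorem 4.2 is optimal in every dimension.

### 4.3 Comparison with the unweighted ensemble

The following routine estimate shows that finite ensembles are fast when reweighting is turned off.

**Proposition 4.5.** *Let $W\equiv0$ and $N\ge4d+6$. From the standard start,*
$$\mathbb E\,\mu_t(|x|)\le2\sqrt d\,(Re^{-t/2}+1),\qquad \mathbb P(T_R>t)\le4\sqrt d\,(e^{-t/2}+1/R).$$

## 5 Conclusion

With covariance preconditioning, the acceleration of RILD does not extend to populations of polynomial size, even on a quadratic. This is consistent with the spectral results of Lyu et al. (2023), which concern a fixed matrix and an infinite population.

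Our results do not cover time discretization, bounded fitness functions or the choice $C=I$. The constant in Theorem 4.2 grows rapidly with $d$, and we have not optimized it. A matching upper bound on $T_R$ from the standard start in dimension $d\ge2$ remains open.

## A Proofs

We work in normalized units and put $L=\log N$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,K,\varepsilon_1,\varepsilon_2$. Define the fitness range and the accumulated selection by
$$r_t=\max_iW(X^i_t)-\min_iW(X^i_t),\qquad \Theta_t=\int_0^tr_s\,ds .$$
Between resamplings, $\frac d{dt}\log(w^i/w^j)\le r$. The resampling rule therefore gives
$$\frac1{KN}\le w^i\le\frac KN,\qquad \#\{\text{resamplings in }(s,t]\}\le1+\frac{\Theta_t-\Theta_s}{\log K}. \tag{3}$$

A *mark* is a quantity $Z^i$ attached to each particle, which is an Itô process between resamplings and is copied from the parent at a resampling. We write $\mathcal DZ$ for its drift and $\langle Z\rangle'$ for its rate of quadratic variation. The average $\mu(Z)=\sum_iw^iZ^i$ has drift
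$$\mu(\mathcal DZ)+\operatorname{Cov}_\mu(W,Z). \tag{4}$$
Its jump at a resampling has conditional mean zero and conditional variance $\operatorname{Var}_\mu(Z)/N$. If $Z\ge0$, the covariance in (4) is at most $r\mu(Z)$.

We also use Ville's inequality. A nonnegative supermartingale with $M_0>0$ satisfies $\mathbb P(\sup M\ge e^xM_0)\le e^{-x}$, and hence $\mathbb E\log(\sup M/M_0)\le1$.

**Setting for Theorem 4.2.** Fix $T$ and a radius $\varrho>\max_i|X_0^i|$. Let $\tau$ be the minimum of $T$ and the first time some $|X^i|$ reaches $\varrho$. Up to $\tau$, the positions and the number of resamplings are bounded. This justifies the uses of optional stopping below. Put
$$\mathcal M=D_0+L+T+\mathbb E\Theta_\tau<\infty .$$
Lemmas A.1–A.4 bound the progress by $O(\mathcal M)$. Lemmas A.5 and A.6 are then used to bound $\mathcal M$.

Let $c_0$ be an initial particle with the least value of $V$, and let $\dot c=-Cc$. Define
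$$a=c^TCc,\qquad S_t=\int_0^ta\,ds=V(c_0)-V(c_t),\qquad \omega=1+r+\operatorname{tr}C .$$
For each particle, define
$$y=X-c,\qquad q=y^TCy,\qquad u=V(c)-V(X)=-c^Ty-|y|^2/2 .$$
Then $dy=-Cy\,dt+\sqrt2\,\Sigma\,dB$. Initially $|y|^2\le D_0$ and $-D_0\le u\le0$.

**Lemma A.1.** $\mathbb E\int_0^\tau\omega\,dt\lesssim\mathcal M$.

*Proof.* Let $M=\mu(yy^T)\succeq C$. By (4), its drift is at most $-CM-MC+2C+rM$ in the semidefinite order. The function $\log\det(I+M)$ is concave, so its Itô correction and its mean jumps are nonpositive. Its remaining drift is at most
$$-2\operatorname{tr}C+4\operatorname{tr}\big((I+M)^{-1}C\big)+r\operatorname{tr}\big((I+M)^{-1}M\big)\le-2\operatorname{tr}C+(4+r)d .$$
The function is nonnegative and initially at most $D_0$. Take expectations at $\tau$. ∎

The next lemma controls the curvature terms. The offsets $y$ may have very different sizes in different directions, so we confine them softly to a box that rotates with the flow. The rotating frame is the continuous QR frame used for Lyapunov exponents (Dieci et al., 1997).

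**Lemma A.2.** *There are an adapted process $b\ge0$, a mark $\psi\ge0$, quantities $Q^i\ge0$ and a constant $\Lambda_1(d)$ such that, with $Y=\mu(e^\psi)$:*

*(a) $\mathcal D\psi\le-Q/2+\omega$, $\ \langle\psi\rangle'\le Q/8$, and $q\le\Lambda_1(b+Q)$;*

*(b) $Y_0\le2^d$, and the drift of $Y$ is at most $-\omega Y+6\omega$;*

*(c) $\mathbb E\int_0^\tau\big(b+\mu(q)+\operatorname{Var}_\mu(|y|^2)\big)\,dt\lesssim\mathcal M$.*

*Proof.* Let $U_0=I$ and $\dot U=UJ$. Here $\hat C=U^TCU$, and $J$ is the skew-symmetric matrix with $J_{kl}=\hat C_{kl}$ for $k<l$. Then $U$ is orthogonal. Put $z=U^Ty$ and $v_k=\hat C_{kk}=\operatorname{Var}_\mu(z_k)$. The noise of $z$ has covariance rate $2\hat C$, and
$$\mathcal Dz_k=-v_kz_k-2\sum_{l>k}\hat C_{kl}z_l .$$
Since $|\hat C_{kl}|\le\sqrt{v_kv_l}$,
$$\mathcal D(z_k^2)\le-v_kz_k^2+4d\sum_{l>k}v_lz_l^2+2v_k .$$

Set $\alpha_k=(65d)^{k-d-1}$, so that $\sum_{k<l}\alpha_k\le\alpha_l/(64d)$. Define the squared half-widths $h_k\ge0$ by
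$$h_k(0)=D_0,\qquad \dot h_k=-\tfrac14v_kh_k+4d\sum_{l>k}v_lh_l+\frac{6\omega}{\alpha_k},$$
and put $b=\sum_kv_kh_k$. Then $\frac d{dt}\sum_k\alpha_kh_k\le-\frac3{16}\alpha_1b+6d\,\omega$. Hence
$$\int_0^\tau b\,dt\lesssim D_0+\int_0^\tau\omega\,dt. \tag{5}$$

With $\xi_k=\alpha_k(z_k^2-h_k)$, define
$$p_k=\frac{e^{\xi_k}}{1+e^{\xi_k}},\qquad \psi=\sum_k\log(1+e^{\xi_k}),\qquad Q=\sum_k\alpha_kp_kv_kz_k^2 .$$
We have $-\xi_kp_k\le1$, and $p_k\ge1/2$ when $\xi_k\ge0$. Therefore
$$\alpha_kp_kh_k\le\alpha_kp_kz_k^2+1,\qquad z_k^2-h_k\le2p_kz_k^2. \tag{6}$$
Itô's formula and (6) give
$$\begin{aligned}
\mathcal D\psi&\le\sum_k\alpha_kp_k\Big[-v_kz_k^2+\tfrac14v_kh_k+4d\sum_{l>k}v_l(z_l^2-h_l)+2v_k\Big]-6\omega\sum_kp_k+4\alpha_dQ\\
&\le-Q+\tfrac14(Q+\operatorname{tr}C)+\tfrac18Q+2\alpha_d\operatorname{tr}C-6\omega\sum_kp_k+\tfrac1{16}Q\\
&\le-\tfrac12Q+\omega\Big(1-6\sum_kp_k\Big).
\end{aligned}$$
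Also,
$$\langle\psi\rangle'\le8d\sum_k\alpha_k^2p_k^2v_kz_k^2\le Q/8,\qquad q\le d\sum_kv_kz_k^2\le d\,(b+2Q/\alpha_1).$$
This proves (a).

These bounds give $\mathcal De^\psi\le\omega(1-6\sum_kp_k)e^\psi$. If $\sum_kp_k\ge1/2$, this is at most $-2\omega e^\psi$. Otherwise $e^\psi=\prod_k(1-p_k)^{-1}\le2$. In both cases $\mathcal De^\psi\le-2\omega e^\psi+6\omega$. Now (b) follows from (4), from $r\le\omega$, and from $\xi_k(0)\le0$.

For (c), write $z_k^2=\min(z_k^2,h_k)+(z_k^2-h_k)_+$. The first term is a $2\sqrt{h_k}$-Lipschitz function of $z_k$, so its variance is at most $4v_kh_k$. The second term and its square are both $O(e^\psi)$. Thus
$$\mu(q)+\operatorname{Var}_\mu(|y|^2)\lesssim b+\omega Y .$$
By (b), $\mathbb E\int_0^\tau\omega Y\,dt\le2^d+6\,\mathbb E\int_0^\tau\omega\,dt$. Conclude with (5) and Lemma A.1. ∎

Put $\eta=\varepsilon_1/8$. For stopping times $s\le s'\le\tau$, let $\delta(s,s')$ be the supremum, over $t\in[s,s']$ and all particles at time $t$, of the absolute difference between the particle's value of $u$ and that of its ancestor at time $s$.

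**Lemma A.3.** *There is $\theta=\theta(d,\varepsilon_1)>0$ such that*
$$\mathbb E[\delta(s,s')\mid\mathcal F_s]\le\mathbb E\Big[2\eta(S_{s'}-S_s)+\frac1\theta\int_s^{s'}(b+3\omega)\,dt\;\Big|\;\mathcal F_s\Big]+\frac{1+\log(2KNY_s)}\theta .$$

*Proof.* Itô's formula gives $\mathcal Du=2c^TCy+q-\operatorname{tr}C$ and $\langle u\rangle'=2X^TCX$. Hence
$$|\mathcal Du|\le\eta a+(1+1/\eta)q+\omega,\qquad \langle u\rangle'\le4a+4q. \tag{7}$$
Choose $0<\theta\le\min(1,\eta/4)$ with $\theta(5+1/\eta)\Lambda_1\le3/8$. Let $\tilde u$ be the increment of $u$ along the ancestral line since time $s$, and let $Z^\pm=e^{\pm\theta\tilde u+\psi}$. By (7) and Lemma A.2(a),
$$\frac{\mathcal DZ^\pm}{Z^\pm}\le\theta|\mathcal Du|+\theta^2\langle u\rangle'+\mathcal D\psi+\langle\psi\rangle'\le2\theta\eta a+b+2\omega .$$
By (4), the process
$$\mu_t(Z^++Z^-)\exp\Big(-\int_s^t(2\theta\eta a+b+3\omega)\Big)$$
is a supermartingale starting from $2Y_s$. By (3), every particle satisfies $e^{\theta|\tilde u|}\le KN\mu(Z^++Z^-)$. Apply Ville's inequality. ∎

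The next step uses Fisher's principle that selection improves the mean at a rate given by the variance. The resulting gain is too large to be supplied by the noise along ancestral lines, unless much selection has accumulated.

**Lemma A.4.** $\mathbb ES_\tau+\mathbb E\delta(0,\tau)\lesssim\mathcal M$.

*Proof.* Write the covariance as an average over pairs of particles and use Assumption 4.1. Since $\operatorname{Var}_\mu(c^Ty)=a$, this gives
$$\operatorname{Cov}_\mu(W,u)\ge\varepsilon_1\operatorname{Var}_\mu(u)\ge\varepsilon_1\Big(\frac a2-\frac14\operatorname{Var}_\mu(|y|^2)\Big).$$
By (4), (7) and Lemmas A.1 and A.2(c),
$$\mathbb E\mu_\tau(u)\ge3\eta\,\mathbb ES_\tau-O(\mathcal M).$$
On the other hand, $u\le0$ initially, so Lemma A.3 gives
$$\mathbb E\mu_\tau(u)\le\mathbb E\delta(0,\tau)\le2\eta\,\mathbb ES_\tau+O(\mathcal M).$$
Comparing the two displays bounds $\mathbb ES_\tau$, and then $\mathbb E\delta(0,\tau)$. ∎

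We now show that selection uses up the fitness range of a finite population.

**Lemma A.5.** *For every $\eta'\in(0,1)$ there is $\gamma\in(0,1)$ such that, for all $N$ and $F\in(0,1]$, the variable $Z=\operatorname{Bin}(N,F)/(NF)$ satisfies $\mathbb E[Z^{-\gamma};Z>0]\le e^{\gamma\eta'}$.*

*Proof.* Put $\lambda=NF$, $n=\lambda Z$ and $I=\mathbb E[Z^{-1};Z>0]$. The binomial formula gives
$$\mathbb E\frac1{n+1}\le\frac1\lambda,\qquad \mathbb E\frac1{(n+1)(n+2)}\le\frac1{\lambda^2}.$$
For $n\ge1$ we have $\frac1n\le\frac1{n+1}+\frac3{(n+1)(n+2)}$, so $I\le1+3/\lambda$. On $\{Z>0\}$ we also have $Z^{-1}\le2-Z+\lambda(1-Z)^2$, so $I\le2-F$.

By Hölder's inequality,
$$\mathbb E[Z^{-\gamma};Z>0]\le I^\gamma\,\mathbb P(Z>0)^{1-\gamma}.$$
This suffices if $I\le1+\eta'$. Otherwise $\lambda<3/\eta'$ and $1-F>\eta'$, so
$$\mathbb P(Z=0)=(1-F)^N\ge e^{-\lambda/(1-F)}\ge e^{-3/\eta'^2}.$$
Choose $\gamma$ so small that $2^\gamma(1-e^{-3/\eta'^2})^{1-\gamma}\le1$. ∎

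For a constant $\Lambda_0\ge1$, let $s_j$ be the first time at which $\Theta=j\Lambda_0L$. On $\{s_j<\tau\}$, put $s_j'=s_{j+1}\wedge\tau$ and
$$\Delta_j=\varepsilon_2\big(\delta(s_j,s_j')+S_{s_j'}-S_{s_j}\big).$$
Otherwise put $\Delta_j=0$. During $[s_j,s_j']$, each particle's fitness is within $\Delta_j$ of that of its ancestor at $s_j$. In particular,
$$r_t\le r_{s_j}+2\Delta_j\qquad(s_j\le t\le s_j'). \tag{8}$$

**Lemma A.6.** *If $\Lambda_0=\Lambda_0(K)$ is large enough, then*
$$\mathbb E[r_{s_{j+1}};s_{j+1}<\tau]\le\tfrac34\,\mathbb E[r_{s_j};s_j<\tau]+5\,\mathbb E\Delta_j .$$

*Proof.* Condition on $\mathcal F_{s_j}$, on the event $s_j<\tau$. Family $i$ consists of the descendants of particle $i$ at time $s_j$. Let $F^i_t$ be its total weight. While it survives, let $\bar W^i_t$ be its weighted mean fitness, and set
$$G^i_t=\int_{s_j}^t\big(\bar W^i-\mu(W)\big),\qquad Z^i_t=e^{-G^i_t}F^i_t/F^i_{s_j}.$$
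After extinction set $Z^i=0$.

The process $Z^i$ is constant between resamplings. At a resampling it is multiplied by a variable of the form in Lemma A.5. Take $\eta'=\min(\frac12,\frac14\log K)$, and let $n_t$ count the resamplings in $(s_j,t]$. Then both
$$Z_t^i\qquad\text{and}\qquad (Z_t^i)^{-\gamma}e^{-\gamma\eta'n_t}\mathbf 1_{\{Z_t^i>0\}}$$
are supermartingales starting from one. With probability at least $3/4$, all $2N$ of these processes stay below $8N$ on $[s_j,s_j']$.

Work on this event. A surviving family has $|\log(F_t^i/F^i_{s_j})|\le\log(KN)$. So any two families alive at time $t\le s'_j$ satisfy
$$G^i_t-G^{i'}_t\le2\log(KN)+(1+1/\gamma)\log(8N)+\eta'n_t\le\Lambda_0L/2 .$$
The last inequality holds for large $\Lambda_0$, since (3) gives $\eta'n_t\le1+\Lambda_0L/4$.

Suppose $s_{j+1}<\tau$, and put $\ell=s_{j+1}-s_j>0$. Take the families of the fittest and the least fit particles at $s_{j+1}$. They satisfy $\bar W^i-\bar W^{i'}\ge r_{s_{j+1}}-4\Delta_j$ throughout the interval. Together with (8), this gives
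$$\ell\,(r_{s_{j+1}}-4\Delta_j)\le\frac{\Lambda_0L}2=\frac12\int_{s_j}^{s_{j+1}}r\,dt\le\frac\ell2\,(r_{s_j}+2\Delta_j).$$
Thus $r_{s_{j+1}}\le r_{s_j}/2+5\Delta_j$. On the exceptional event, use (8) instead. ∎

**Proof of Theorem 4.2.** By Lemma A.2(b), the drift of $e^\Theta Y$ is at most $6\omega e^\Theta$. Hence
$$\mathbb E[Y_{s_j};s_j<\tau]\le2^de^{-j\Lambda_0L}+6\,\mathbb E\int_0^{s_j\wedge\tau}\omega\,e^{\Theta_t-j\Lambda_0L}\,dt .$$
Summing the geometric series and using Lemma A.1 gives $\sum_j\mathbb E[Y_{s_j};s_j<\tau]\lesssim\mathcal M$.

At most $1+\Theta_\tau/(\Lambda_0L)$ indices satisfy $s_j<\tau$. Sum Lemma A.3 over these intervals and use $\log Y\le Y$. With Lemmas A.1, A.2(c) and A.4, this yields
$$\sum_j\mathbb E\Delta_j\lesssim\mathcal M .$$
Since $r_0\le\varepsilon_2D_0$, summing Lemma A.6 gives $\sum_j\mathbb E[r_{s_j};s_j<\tau]\lesssim\mathcal M$. By Cauchy–Schwarz and (8),
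$$(\mathbb E\Theta_\tau)^2\le T\,\mathbb E\int_0^\tau r\,d\Theta\le T\Lambda_0L\sum_j\mathbb E[r_{s_j}+2\Delta_j;s_j<\tau]\lesssim TL\,\mathcal M .$$
Thus $\mathbb E\Theta_\tau\le\mathcal M/2+O(TL)$, and therefore
$$\mathcal M\lesssim D_0+(1+T)L,$$
uniformly in $\varrho$.

For $t\le\tau$, the identity $V(X_t^i)=V(c_0)-S_t-u_t^i$ gives
$$V(c_0)-S_\tau-\delta(0,\tau)\le V(X^i_t)\le V(c_0)+D_0+\delta(0,\tau).$$
By the upper bound and Lemma A.4, $\mathbb P(\tau<T)\to0$ as $\varrho\to\infty$. With (3), this proves non-explosion. The lower bound, Lemma A.4 and monotone convergence give the theorem in normalized units. Undoing the scaling of Section 2.2 gives the stated form. ∎

**Proof of Corollary 4.3.** Let $\rho=\max_i|X^i_0-x_0|$, so that $\mathbb E\rho^2\lesssim L$. We have
$$D_0\le2R\rho+5\rho^2,\qquad \min_iV(X_0^i)\ge R^2/2-R\rho .$$
On $\{T_R\le T\}$, the improvement in Theorem 4.2 plus $R\rho$ is at least $3R^2/8$. Apply that theorem conditionally on the initial ensemble. Markov's inequality gives
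$$\mathbb P(T_R\le T)\lesssim\frac{(1+T)L+R\sqrt L}{R^2}.$$
If $L\le R^2$, then $L\le R\sqrt L$ and the claim follows. Otherwise the claim is trivial. ∎

**Proof of Theorem 4.4.** The noise carries a small part of the ensemble ahead of the mean. If the ensemble moved too slowly, reweighting would raise the weight of this part above one.

The following notation is local to this proof. Set
$$\kappa=4+4\varepsilon,\quad \kappa_1=\tfrac32(\kappa+2)^2,\quad \kappa_2=2\kappa_1+2,\quad H=\frac{2\kappa_2}\varepsilon+1,\quad b=\frac L{8\kappa_1+4},$$
and take $A=3(8\kappa_1+4)$. We may assume that $R$ is large. Then $\max(16,3\log R)\le b\le R^2/64$ and $N\ge R^{18}$.

Outside an event of probability $2Ne^{-R^2/32}$, all particles start in $[3R/4,5R/4]$. Assume that they do. Let $\zeta$ be the first time a particle leaves $(R/2,2R)$. Put
$$v=R^2C,\qquad P_t=\int_0^tv\,ds,\qquad \bar V=\mu(V).$$
Before $\zeta$ we have $\operatorname{Var}_\mu(V)\le4v$, so the drift of $\bar V$ satisfies
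$$-C\mu(x^2)+C-\varepsilon\operatorname{Var}_\mu(V)\in[-\kappa v,\,-v/8]. \tag{9}$$

*Step 1: one interval.* Let $s$ be a stopping time and let $\beta_s$ be $\mathcal F_s$-measurable. Work on the event that $s<\zeta$ and
$$\beta_s\le\bar V_s+2,\qquad \mu_s(V\le\beta_s-1)\ge e^{-b}. \tag{10}$$
Define
$$s'=\zeta\wedge(s+2H)\wedge\inf\{t:P_t-P_s=2b\},\qquad g_t=\bar V_s-\beta_s+P_t-P_s-1\ge-3 .$$
We claim that, with conditional probability $1-O(R^6/\sqrt N)$:

- (i) the martingale part of $\bar V_t-\bar V_s$ stays in $[-1,1]$ on $[s,s']$;
- (ii) $\varepsilon\int_s^{s'}g_t\,dt\le\kappa_2b$.

By (3), there are $O(R^2)$ resamplings in this interval. Each contributes variance $O(R^4/N)$ to $\bar V$. The continuous quadratic variation is at most $16Kb/N$. By Doob's inequality, (i) fails with probability $O(R^6/N)$.

For (ii), define
$$\beta_t=\beta_s-(\kappa+1)(P_t-P_s),\qquad \chi=\big(1-e^{V(X)-\beta_t}\big)_+,\qquad F=\mu(\chi^3)\le1 .$$
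The function $\xi\mapsto(1-e^{-\xi})_+^3$ is $C^2$ and 1-Lipschitz. Since $CX^2\ge v/4$ and $C\le v$, Itô's formula gives
$$\begin{aligned}
\mathcal D(\chi^3)&=6CX^2\chi(1-\chi)^2-3\big((\kappa+1)v+C\big)\chi^2(1-\chi)\\
&\ge\tfrac32v\chi\big[(1-\chi)^2-2(\kappa+2)\chi(1-\chi)\big]\ge-\kappa_1v\chi^3 .
\end{aligned}$$
On (i), (9) implies $\bar V_t-\beta_t\ge g_t$. Also $V<\beta_t$ wherever $\chi>0$. By (4), the drift of $F$ is then at least $(\varepsilon g-\kappa_1v)F$.

Let $M$ be the martingale part of $F$, and put
$$I_t=\exp\Big(\kappa_1(P_t-P_s)-\varepsilon\int_s^tg\Big)\lesssim e^{2\kappa_1b}.$$
On (i) we obtain
$$I_{s'}\ge I_{s'}F_{s'}\ge F_s+\int_s^{s'}I\,dM .$$
By (10), $F_s\ge(1-1/e)^3e^{-b}\ge e^{-b}/4$. Counting jumps as before, the stochastic integral has variance $O(e^{4\kappa_1b}R^2/N)$. Since $e^{(4\kappa_1+2)b}=\sqrt N$, the integral is at least $-e^{-b}/8$ except with probability $O(R^2/\sqrt N)$. Then $I_{s'}\ge e^{-b}/8$, which implies (ii).

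*Step 2: choices that satisfy (10).* At any $s<\zeta$ we may take $\beta_s=\bar V_s+2$. Indeed, Markov's inequality gives
$$\mu_s(V\le\bar V_s+1)\ge\frac1{2R^2+1}\ge e^{-b}.$$

At time zero we may also take $\beta_0=\bar V_0-b$, with high probability. To see this, let $z=2(b+2)/R$, so that $z\le R/16$ and $z^2\le b/4$. The interval $[R-z-1,R-z]$ has initial probability at least $(2\pi)^{-1/2}e^{-z^2-1}\ge2e^{-b}$. On this interval, $V\le R^2/2-b-2$. By Chebyshev's inequality, its empirical mass is at least $e^{-b}$ and $\bar V_0\ge R^2/2-1$, except with probability $O((e^b+R^2)/N)$.

*Step 3: iteration.* Let $t_j$ be the first time at which $P=jb$, and let $J=\lceil32R^2/b\rceil$. Apply Step 1 at time zero with $\beta_0=\bar V_0-b$. Apply it also at each $t_j<\zeta$ with $j<J$, taking $\beta_{t_j}=\bar V_{t_j}+2$. The total failure probability is $O(R^8/\sqrt N)=O(1/R)$. When nothing fails, we claim that
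$$\zeta\wedge t_{j+1}\le t_j+H\qquad\text{whenever }j<J\text{ and }t_j<\zeta. \tag{11}$$

In the first application $g\ge b/2$, so (ii) gives $s'<H$. Hence $s'=\zeta\wedge t_2$, which proves (11) for $j=0$.

Suppose (11) holds for $j$ and $t_{j+1}<\zeta$. In the application at $t_j$, we have $s'\ge t_{j+1}$ and $g_t=P_t-P_{t_j}-3$. So (ii) gives
$$b\,(s'-t_{j+1})-6H\le\kappa_2b/\varepsilon .$$
It follows that $s'<t_{j+1}+H\le t_j+2H$. Thus $s'=\zeta\wedge t_{j+2}$, which proves (11) for $j+1$.

By (9) and (i), each interval $[t_j,t_{j+1}]$ completed before $\zeta$ lowers $\bar V$ by at least $b/8-1\ge b/16$. Since $0<\bar V\le2R^2$, we must have $\zeta\le t_J$. Therefore
$$\zeta\le JH\lesssim R^2/L,\qquad \int_0^\zeta C\,dt\le Jb/R^2\le33 .$$

*Step 4: the side of exit.* We have $\mathcal De^{V(X)}=Ce^{V(X)}$ and $\operatorname{Cov}_\mu(W,e^V)\le0$. So $\mu_t(e^V)\exp(-\int_0^tC)$ is a supermartingale, initially at most $e^{R^2}$. An exit at $2R$ with $\int_0^\zeta C\le33$ would raise it to at least $e^{2R^2-33}/(KN)$. This has probability at most $KNe^{33-R^2}=O(1/R)$. Otherwise the exit is at $R/2$, and $T_R=\zeta$. ∎

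**Proof of Proposition 4.5.** The drift of $\operatorname{tr}C$ is
$$2\tfrac{N-1}N\operatorname{tr}C-2\operatorname{tr}(C^2)\le2(d-\operatorname{tr}C).$$
So there is no explosion, and $\mathbb E\operatorname{tr}C_t\le d$.

Let $\dot\Gamma=-C\Gamma$ with $\Gamma_0=I$. The particles $\Gamma^{-1}X^i$ solve (1) without the drift term. Their mean $\tilde x$ and covariance $\tilde C$ satisfy
$$d\tilde x=\sqrt{2/N}\,\tilde C^{1/2}d\beta,\qquad d\tilde C=2\tfrac{N-1}N\tilde C\,dt+\sqrt{2/N}\,\tilde C^{1/2}(d\mathsf B+d\mathsf B^T)\tilde C^{1/2}.$$
Here $\beta$ is a standard Brownian vector and $\mathsf B$ is a standard $d\times d$ Brownian matrix. They are independent because the deviations from the mean sum to zero.

By Itô's formula, $\tilde C^{-1}$ has drift
$$-\tfrac2N(N-2d-3)\,\tilde C^{-1}\preceq-\tilde C^{-1}.$$
In particular, $\operatorname{tr}\tilde C^{-1}$ is a nonnegative local supermartingale, so $\tilde C$ stays invertible. The quantity $G=\bar x^TC^{-1}\bar x=\tilde x^T\tilde C^{-1}\tilde x$ has drift at most $-G+2d/N$.

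Initially the sample mean and covariance are independent, and the inverse Wishart formula gives $\mathbb EC_0^{-1}=\frac N{N-d-2}I$. Hence $\mathbb EG_t\le2R^2e^{-t}+1$. Finally,
$$\mu(|x|)\le|\bar x|+\sqrt{\operatorname{tr}C}\le\sqrt{\operatorname{tr}C}\,(\sqrt G+1).$$
Cauchy–Schwarz gives the first bound. The second follows from Markov's inequality, because $T_R>t$ implies $\mu_t(|x|)>R/2$. ∎
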